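# One Limit for Every Slope: A Short Proof of Asymptotic Normality for Mediation Analysis with Heterogeneous Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediation effects can be estimated by regressing subgroup effects on the outcome against subgroup effects on the mediator. Fu (2024) shows that the slope is consistent, and that its plug-in and simulation–extrapolation (SIMEX) versions are asymptotically normal. The proof of the SIMEX theorem uses two Taylor expansions of estimating equations and a joint limit theorem from the measurement-error literature. In this paper, we give a proof that needs neither. The data simulated by SIMEX satisfy the same assumptions as the original data, with the same true effects. One identity for the least squares slope then shows that all simulated slopes share a single leading term, so one scalar central limit theorem suffices. The argument keeps the original rate conditions and allows groups that are not identically distributed. For polynomial extrapolation, it also shows that the estimator is centered at the causal parameter and has the ordinary least squares variance.

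## 1 Introduction

"Can estimated effects stand in for true ones?" The question arises whenever the output of one analysis becomes the data for another. In the mediation strategy of Fu (2024), researchers first estimate treatment effects on a mediator and an outcome in $K$ groups, each of size at least $n$. They then regress one set of estimates on the other. Three results support this strategy: consistency with known effects (Proposition 1), asymptotic normality of the plug-in slope (Proposition 2), and asymptotic normality of the two-step SIMEX slope when $\sqrt K/n\to0$ (Theorem 1). We prove all three and keep their numbers. The main simplification concerns Theorem 1.

Two lines of work address regression on noisy variables. In *fixed-error analysis*, the error variance stays constant as the sample grows. Cook and Stefanski (1994) introduce SIMEX, and Carroll et al. (1996) derive its distribution by treating the estimating equations at all noise levels jointly. Later normality results for SIMEX include Gontar (2009), Spicker, Wallace, and Yi (2021), and Cai, Xie, and Ogden (2026). Fu's proof, the only one we know for the two-step theorem, follows Carroll et al. and adds an expansion in the first-stage estimates.

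In *small-error analysis*, the error variance shrinks with the sample size (Wolter and Fuller 1982; Chesher 1991; Evdokimov and Zeleneev 2023). The closest result is that of Battaglia et al. (2024). In their setting, plug-in least squares behaves as if the regressor were observed when the error variance is $o(K^{-1/2})$.

Our proof moves the SIMEX theorem from the first line of work to the second. The noise that SIMEX adds has the same order as the first-stage error, and the theorem assumes that this error is negligible. The added noise is therefore negligible as well. We claim no novelty for the threshold $K^{-1/2}$ or for the least squares algebra, and our two bounds on the cross term have counterparts in Fu's proofs. Our contribution is the reduction of the SIMEX theorem to the plug-in calculation.

Sections 2 and 3 review the model and its identification. Section 4 states the limit theorems. Section 5 compares the proofs and their hypotheses, and treats simulated noise that does not shrink. Complete proofs appear in the Supplementary Information (SI).

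## 2 Causal Mediation Framework

In group $k$, let $\tau_k$ and $\gamma_k$ be the average treatment effects on the outcome and on the mediator. The total effect is the sum of a direct effect $\delta_k$ and an indirect effect (Robins and Greenland 1992). Following Fu (2024), we write the latter as $\beta_k\gamma_k$:

$$
\tau_k=\delta_k+\beta_k\gamma_k=\alpha+\beta_k\gamma_k+\varepsilon_k. \tag{1}
$$

Here $\alpha$ is the common mean of the $\delta_k$, and $\varepsilon_k=\delta_k-\alpha$.

A bar denotes an average over groups, so $\overline{xy}=K^{-1}\sum_k x_ky_k$. We put $\mu=\mathbb E[\bar\gamma]$ and $g_k=\gamma_k-\mu$. The least squares slope of $y$ on $x$ is

$$
S(x,y)=\frac{\overline{xy}-\bar x\,\bar y}{\overline{x^2}-\bar x^2}.
$$

It is unchanged when a constant is added to either argument, and $S(x,y)-t=S(x,y-tx)$ for every number $t$. All denominators below are positive with probability tending to one, so the value assigned at a zero denominator does not matter.

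## 3 Identification with Heterogeneous Effects

Identification rests on the following condition, which has analogues for instrumental variables (Kolesár et al. 2015; Bowden, Davey Smith, and Burgess 2015).

**Assumption 1** (Isolated Mechanism). $\operatorname{Cov}(\gamma_k,\delta_k)=0$.

**Proposition 1.** *Let $(\gamma_k,\delta_k,\beta_k)$ be i.i.d. and integrable, with $0<\operatorname{Var}(\gamma_k)<\infty$. Suppose Assumption 1 holds and $\beta_k$ is constant or independent of $\gamma_k$. Then, almost surely, $S(\gamma,\tau)\to\mathbb E[\beta_k]$, and $S(\gamma,\tau)\bar\gamma$ converges to the average indirect effect $\mathbb E[\beta_k\gamma_k]$.*

The proof is the textbook one and is included for completeness. From now on $\beta_k=\beta$ is constant, as in Fu's two normality results.

## 4 Estimation and Inference

We observe $\hat\gamma_k=\gamma_k+u_k$, $\hat\tau_k=\tau_k+v_k$, and an estimate $\hat\sigma_k^2$ of $\sigma_k^2=\operatorname{Var}(u_k)$. Group $k$ has size $n_k$, and $n=\min_k n_k$. Limits are taken as $K\to\infty$, and distributions may depend on $K$. If a separate subsample selects the groups, we condition on it throughout.

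Random vectors $\xi_k$ satisfy *Lindeberg's condition* if $K^{-1}\sum_k\mathbb E[\|\xi_k\|^2\,1\{\|\xi_k\|>t\sqrt K\}]\to0$ for every $t>0$.

**Assumption 2** (Sampling). The pairs $(\gamma_k,\delta_k)$ are independent. The $g_k^2$ are uniformly integrable, $\mathbb E[\varepsilon_k^2]$ is uniformly bounded, and the $g_k\varepsilon_k$ satisfy Lindeberg's condition. Moreover,

$$
Q_K:=\mathbb E\big[\overline{g^2}\big]\to Q>0,\qquad \mathbb E\big[\overline{g^2\varepsilon^2}\big]\to\Omega<\infty .
$$

For a random sample from a fixed population, this asks only for finite variances, $Q>0$, and $\Omega<\infty$.

**Assumption 3** (First Stage). At least one of the following holds.

(a) $\sum_k(u_k^2+v_k^2+\hat\sigma_k^2)\xrightarrow{p}0$.

(b) $\sqrt K/n\to0$, the vectors $(\gamma_k,\delta_k,u_k,v_k,\hat\sigma_k)$ are independent across groups, and for a constant $c$,

$$
\mathbb E[u_k^2+v_k^2+\hat\sigma_k^2\mid\gamma_k,\delta_k]\le \frac cn,\qquad
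|\mathbb E[g_ku_k]|+|\mathbb E[g_kv_k]|+|\mathbb E[\varepsilon_ku_k]|\le\frac cn .
$$

Case (a) allows arbitrary bias and dependence. It covers Fu's Proposition 2, which assumes $\sum_k(u_k^2+v_k^2)=O_p(\sum_k1/n_k)$ and $\sum_k1/n_k\to0$. That result does not involve $\hat\sigma_k$, so there we set $\hat\sigma_k=0$.

Case (b) is the sample-splitting setting of Fu's Theorem 1. Its last bound holds whenever the first-stage estimates are unbiased given the true effects, or have conditional bias $O(1/n)$. Within a group, $u_k$, $v_k$, and $\hat\sigma_k$ may be dependent.

**Plug-in Estimator.** Define

$$
Z_K=\frac{\sqrt K\;\overline{g\varepsilon}}{Q},\qquad V_\beta=\frac{\Omega}{Q^2}.
$$

**Proposition 2.** *Under Assumptions 1–3,*

$$
\sqrt K\,\{S(\hat\gamma,\hat\tau)-\beta\}=Z_K+o_p(1)\xrightarrow{d}\mathcal N(0,V_\beta).
$$

The leading term $Z_K$ depends only on the true effects. It is thus the same for every first stage that satisfies Assumption 3.

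**Two-step SIMEX Estimator.** Fix noise levels $\lambda_1,\dots,\lambda_M\ge0$ and a number of draws $B$. Let the $e_{kb}$ be i.i.d. standard normal and independent of the data. The simulation step computes

$$
\hat\gamma_k^{\lambda,b}=\hat\gamma_k+\sqrt\lambda\,\hat\sigma_ke_{kb},\qquad
\hat\beta_*=\Big(\frac1B\sum_{b=1}^BS(\hat\gamma^{\lambda_m,b},\hat\tau)\Big)_{m\le M}.
$$

The population counterpart of $\hat\beta_*$ solves the expected normal equations at the true $(\gamma_k,\tau_k,\sigma_k)$:

$$
\beta_*=(\beta^{\lambda_m})_{m\le M},\qquad \beta^\lambda=\frac{\beta Q_K}{Q_K+\lambda\overline{\sigma^2}}. \tag{2}
$$

The extrapolation step fits a curve to $M$ values and evaluates it at $\lambda=-1$. Call this map $H$. The estimator and its target are $\hat\beta_{\rm SIMEX}=H(\hat\beta_*)$ and $\beta_{\rm SIMEX}=H(\beta_*)$. Let $\mathbf 1$ be the vector of $M$ ones.

**Assumption 4** (Extrapolation). $H$ is differentiable at $\beta\mathbf 1$, with gradient $h$.

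For a least squares polynomial fit, $H$ is linear and $H(t\mathbf 1)=t$. SI B verifies Assumption 4 for the general parametric fit used by Fu.

**Theorem 1.** *Suppose Assumptions 1–4 hold and $\overline{\sigma^2}=o(K^{-1/2})$, which is automatic under Assumption 3(b). Then*

$$
\sqrt K(\hat\beta_{\rm SIMEX}-\beta_{\rm SIMEX})=(h^\top\mathbf 1)Z_K+o_p(1)\xrightarrow{d}\mathcal N(0,V_{\rm SIMEX}).
$$

*Here $V_{\rm SIMEX}=h^\top\Sigma h$, and $\Sigma=V_\beta\mathbf 1\mathbf 1^\top$ is the covariance matrix of the limit law of $\sqrt K(\hat\beta_*-\beta_*)$. If $H(t\mathbf 1)=t$ for $t$ near $\beta$, then $\beta_{\rm SIMEX}$ may be replaced by $\beta$, and $V_{\rm SIMEX}=V_\beta$.*

The expression $h^\top\Sigma h$ is the variance formula of Carroll et al. (1996), written out in SI B.

**Remark 1.** The last sentence of the theorem goes beyond the original statement. It implies that polynomial SIMEX and the uncorrected slope differ by $o_p(K^{-1/2})$. At these rates, any benefit of the correction is of higher order.

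## 5 Discussion and Extension

What does the new proof remove? The table lists the steps of Fu's proof of Theorem 1.

| Original proof | Present proof |
|---|---|
| Consistency from estimating-equation theory | Not needed |
| Taylor expansion in $3K$ nuisance parameters, then in the slope | One exact identity |
| Variance bound for the linear error term | Retained |
| A normal limit for each noise level and draw | One scalar limit |
| Joint distribution, by reference to Carroll et al. (1996) | Not needed, since the leading terms coincide |
| Limit law for the fitted curve, then the delta method | One derivative of $H$, which is linear for polynomial fits |

For Proposition 2, the same identity replaces the separate analysis of an infeasible estimator and the perturbation of an inverse design matrix.

Are the hypotheses the same? The rates are unchanged. Assumption 2 contains Fu's random-sample model. For non-identical groups, it expresses the original domination, nonsingularity, and Lindeberg conditions at $\lambda=0$.

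We also state explicitly some conditions that appear only inside the original proofs. The proof of Theorem 1 takes sample splitting to give centered errors, adds variances across groups, and uses the first-stage rate in mean square. Assumption 3(b) records these properties and relaxes the centering. Its bound on $\hat\sigma_k^2$ holds for a centered estimate of a variance of order $1/n$. Likewise, the proof of Proposition 2 uses a finite variance for $\delta_k$. SI C shows that the statements become false if the centering, the mean-square bound, or this finite variance is simply omitted.

Two points concern the scale of the simulated noise. First, Fu's displayed simulation step multiplies $e_{kb}$ by the estimated variance instead of its square root. Our proof accepts any multiplier that satisfies Assumption 3. An estimate of $\sigma_k^2=O(1/n)$ with mean squared error $O(1/n)$ has second moment $O(1/n)$, so that version is also covered.

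Second, one could read "asymptotic variance" as a rescaled quantity that does not shrink. The same identity handles this reading, although a vector limit is then needed. Put

$$
x_k=g_k+\sqrt\lambda\,\sigma_ke_{kb},\qquad r_k=\beta g_k+\varepsilon_k-\beta^\lambda x_k,\qquad \psi_k^{\lambda,b}=x_kr_k. \tag{3}
$$

**Proposition 3.** *Let the $\sigma_k\ge0$ in (2) and (3) be any uniformly bounded constants with $\overline{\sigma^2}\to\sigma_0^2$, and put $d_k=\hat\sigma_k-\sigma_k$. Suppose that:*

1. *Assumptions 1, 2, and 3(b) hold with $d_k$ in place of $\hat\sigma_k$, and $|\sigma_k\mathbb E[d_k]|\le c/n$.*
2. *The vectors $(\psi_k^{\lambda_m,b}-\mathbb E[\psi_k^{\lambda_m,b}])_{m,b}$ satisfy Lindeberg's condition, and their average covariance matrix converges.*
3. *$H$ is continuously differentiable near $\lim\beta_*$, with gradient $h$ at that point.*

*Then $\sqrt K(\hat\beta_{\rm SIMEX}-\beta_{\rm SIMEX})\xrightarrow{d}\mathcal N(0,h^\top\Sigma h)$, where $A(\lambda)=Q+\lambda\sigma_0^2$ and*

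$$
\Sigma_{lm}=\frac{\lim K^{-1}\sum_k\operatorname{Cov}\big(B^{-1}\sum_b\psi_k^{\lambda_l,b},\;B^{-1}\sum_b\psi_k^{\lambda_m,b}\big)}{A(\lambda_l)A(\lambda_m)}.
$$

Because $\hat\sigma_k^2-\sigma_k^2=2\sigma_kd_k+d_k^2$, the bound on $\sigma_k\mathbb E[d_k]$ holds when either $\hat\sigma_k$ or $\hat\sigma_k^2$ is unbiased.

## 6 Conclusion

When groups are large enough for first-stage error to be ignored, the error added by SIMEX can be ignored too. The two-step SIMEX theorem then follows in a few lines from the calculation for the plug-in slope. We have not treated variance estimation or tests for the indirect effect. We have also not treated smaller groups, with $\sqrt K/n\not\to0$, where attenuation can matter to first order.

---

# Supplementary Information

## A Proofs

Besides the strong law for i.i.d. variables, we use two classical facts about arrays $\xi_1,\dots,\xi_K$ that are independent for each $K$.

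- *Weak law.* If the $\xi_k$ are uniformly integrable, then $\bar\xi-\mathbb E[\bar\xi]\xrightarrow{p}0$.
- *Central limit theorem.* If the $\xi_k$ have mean zero and satisfy Lindeberg's condition, and $K^{-1}\sum_k\operatorname{Var}(\xi_k)\to W$, then $\sqrt K\,\bar\xi\xrightarrow{d}\mathcal N(0,W)$ (van der Vaart 1998, Proposition 2.27).

### A.1 Proof of Proposition 1

By the strong law, $S(\gamma,\tau)\to\operatorname{Cov}(\gamma_k,\tau_k)/\operatorname{Var}(\gamma_k)$. The numerator equals $\mathbb E[g_k\delta_k]+\mathbb E[\beta_k]\mathbb E[g_k\gamma_k]=\mathbb E[\beta_k]\operatorname{Var}(\gamma_k)$. The second claim follows from $\bar\gamma\to\mu$ and $\mathbb E[\beta_k\gamma_k]=\mathbb E[\beta_k]\mu$. ∎

### A.2 Proof of Proposition 2

Put $w_k=v_k-\beta u_k$. Since $\hat\gamma_k=\mu+g_k+u_k$ and $\hat\tau_k-\beta\hat\gamma_k=\alpha+\varepsilon_k+w_k$,

$$
S(\hat\gamma,\hat\tau)-\beta=\frac{\overline{(g+u)(\varepsilon+w)}-(\bar g+\bar u)(\bar\varepsilon+\bar w)}{\overline{(g+u)^2}-(\bar g+\bar u)^2}. \tag{4}
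$$

Both $\overline{u^2}$ and $\overline{w^2}$ are $o_p(K^{-1/2})$, directly in case (a) and by Markov's inequality in case (b). The weak law gives $\overline{g^2}\xrightarrow{p}Q$. By Cauchy–Schwarz,

$$
\bar u,\ \bar w=o_p(K^{-1/4}),\qquad \overline{uw}=o_p(K^{-1/2}),\qquad \overline{gu}=o_p(1).
$$

Also, $\bar g$ and $\bar\varepsilon$ have mean zero and variance $O(1/K)$. Hence the denominator of (4) tends to $Q$ in probability, and the numerator is

$$
\overline{g\varepsilon}+\bar\Delta+o_p(K^{-1/2}),\qquad \Delta_k=g_kw_k+\varepsilon_ku_k .
$$

In case (a), Cauchy–Schwarz gives

$$
K\bar\Delta^2\le\big(\overline{g^2}+\overline{\varepsilon^2}\big)\sum_k(u_k^2+w_k^2)=o_p(1).
$$

In case (b), the $\Delta_k$ are independent with means $O(1/n)$, uniformly in $k$. Conditioning on $(\gamma_k,\delta_k)$ in the bound $\Delta_k^2\le(g_k^2+\varepsilon_k^2)(u_k^2+w_k^2)$ shows that their second moments are also uniformly $O(1/n)$. Therefore

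$$
\mathbb E[K\bar\Delta^2]=O(1/n+K/n^2)\to0 .
$$

In both cases $\sqrt K\,\bar\Delta=o_p(1)$. Finally, $\mathbb E[g_k\varepsilon_k]=0$ by Assumption 1, so $\sqrt K\,\overline{g\varepsilon}\xrightarrow{d}\mathcal N(0,\Omega)$. Multiplying (4) by $\sqrt K$ proves the claim. ∎

### A.3 Proof of Theorem 1

Fix $\lambda$ and $b$. The simulated regressor estimates $\gamma_k$ with error $u_k'=u_k+\sqrt\lambda\,\hat\sigma_ke_{kb}$. This error again satisfies Assumption 3:

- In case (a), $\sum_k\hat\sigma_k^2e_{kb}^2$ has mean $\sum_k\hat\sigma_k^2=o_p(1)$ given the data. It is thus $o_p(1)$ by the conditional Markov inequality, and so is $\sum_k(u_k')^2$.
- In case (b), the groups remain independent, and $\mathbb E[g_ku_k]$ and $\mathbb E[\varepsilon_ku_k]$ are unchanged. The conditional second moment increases by at most $\lambda c/n$.

Proposition 2 therefore applies to each of the $MB$ simulated slopes, with the same $Z_K$. Averaging over $b$ gives

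$$
\sqrt K(\hat\beta_*-\beta\mathbf 1)=Z_K\mathbf 1+o_p(1).
$$

By (2), $|\beta^\lambda-\beta|\le|\beta|\lambda\overline{\sigma^2}/Q_K=o(K^{-1/2})$. This identifies $\Sigma$, and differentiability of $H$ yields

$$
\sqrt K\{H(\hat\beta_*)-H(\beta\mathbf 1)\}=(h^\top\mathbf 1)Z_K+o_p(1),\qquad \sqrt K\{H(\beta_*)-H(\beta\mathbf 1)\}\to0 .
$$

Subtracting proves the main claim. If $H(t\mathbf 1)=t$ near $\beta$, then $H(\beta\mathbf 1)=\beta$ and $h^\top\mathbf 1=1$, which proves the last claim. ∎

### A.4 Proof of Proposition 3

Fix $\lambda$ and $b$, and put $p_k=u_k+\sqrt\lambda\,d_ke_{kb}$ and $w_k=v_k-\beta^\lambda p_k$. Then $S(\hat\gamma^{\lambda,b},\hat\tau)-\beta^\lambda$ equals the right side of (4), with $(x,r,p)$ in place of $(g,\varepsilon,u)$. We check the bounds used in A.2.

The averages $\bar x$ and $\bar r$ have mean zero and variance $O(1/K)$. The weak law gives $\overline{x^2}\xrightarrow{p}A(\lambda)$. For a constant $c'$,

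$$
\mathbb E[p_k^2+w_k^2\mid\gamma_k,\delta_k,e_{kb}]\le c'(1+e_{kb}^2)/n .
$$

Since $\mathbb E[(x_k^2+r_k^2)(1+e_{kb}^2)]$ is bounded, the variables $p_k$, $w_k$, and $\Delta_k=x_kw_k+r_kp_k$ all have second moments $O(1/n)$. The $\Delta_k$ are independent, and

$$
\mathbb E[\Delta_k]=\mathbb E[g_kv_k]+\mathbb E[\varepsilon_ku_k]+(\beta-2\beta^\lambda)\mathbb E[g_ku_k]-2\lambda\beta^\lambda\sigma_k\mathbb E[d_k]=O(1/n).
$$

The calculation in A.2 now gives

$$
\sqrt K\{S(\hat\gamma^{\lambda,b},\hat\tau)-\beta^\lambda\}=\frac{\sqrt K\,\overline{\psi^{\lambda,b}}+o_p(1)}{A(\lambda)+o_p(1)} .
$$

By (2), $\mathbb E\big[\overline{\psi^{\lambda,b}}\big]=\beta Q_K-\beta^\lambda(Q_K+\lambda\overline{\sigma^2})=0$, so centering the summands does not change their average. Applying the central limit theorem and averaging over $b$, we obtain $\sqrt K(\hat\beta_*-\beta_*)\xrightarrow{d}\mathcal N(0,\Sigma)$. The mean value theorem gives $H(\hat\beta_*)-H(\beta_*)=(h+o_p(1))^\top(\hat\beta_*-\beta_*)$, and the result follows. ∎

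## B More on Extrapolation

Consider a curve $G(\Gamma,\lambda)$ that is twice continuously differentiable in its parameter $\Gamma$. Let $G(\Gamma)$ be its vector of values on the grid, and let $s(\Gamma)$ have columns $\nabla_\Gamma G(\Gamma,\lambda_m)$. For a positive definite matrix $C$, the fit to a vector $y$ solves

$$
s(\Gamma)C^{-1}\{y-G(\Gamma)\}=0. \tag{5}
$$

We use the standard conditions behind the variance formula of Carroll et al. (1996). The limiting curve $y_0=\lim\beta_*$ equals $G(\Gamma_0)$, the fit selects the root near $\Gamma_0$, and $D=sC^{-1}s^\top$ is nonsingular, where $s=s(\Gamma_0)$.

At $(\Gamma_0,y_0)$, the left side of (5) has derivative $-D$ in $\Gamma$ and $sC^{-1}$ in $y$. By the implicit function theorem, $H(y)=G(\hat\Gamma(y),-1)$ is continuously differentiable near $y_0$. With $a=\nabla_\Gamma G(\Gamma_0,-1)$,

$$
h=C^{-1}s^\top D^{-1}a,\qquad h^\top\Sigma h=a^\top D^{-1}sC^{-1}\,\Sigma\,C^{-1}s^\top D^{-1}a .
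$$

This is the form of the variance asserted in Fu's theorem. A fit with singular $D$, such as $\Gamma_1+\Gamma_2/(\Gamma_3+\lambda)$ at a constant curve, lies outside that formula, and we make no claim for it.

## C More on the Assumptions

In each example, $\beta=0$ and the true effects are i.i.d. In the first two, $\gamma_k=\pm1$ with equal probability, $\delta_k$ is an independent standard normal, $n=K$, and $u_k=\hat\sigma_k=0$. Then $\sqrt K/n\to0$, polynomial SIMEX equals the plug-in slope, and $\beta_{\rm SIMEX}=0$.

**Centering.** Let $v_k=\gamma_k/\sqrt n$. These errors have the required rate, but they shift the slope by exactly $K^{-1/2}$. The limit in Theorem 1 becomes $\mathcal N(1,1)$.

**Mean-square Rate.** Let $v_k$ equal $K$ or $-K$ with probability $1/(2K)$ each, and zero otherwise, independently of everything else. Each error is centered and is $O_p(n^{-1/2})$. With probability tending to $e^{-1}$, exactly one error is nonzero, and it moves the slope by $1+o_p(1)$ in absolute value. The estimator is therefore inconsistent.

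**Finite Variance.** Let $\gamma_k$ be uniform on $\{-1,0,1\}$. Given $\gamma_k\ne0$, let $\delta_k$ be standard normal. Given $\gamma_k=0$, let it be symmetric with $\mathbb P(|\delta_k|>t\mid\gamma_k=0)=t^{-3/2}$ for $t\ge1$. Assumption 1 holds, and $Q=\Omega=2/3$.

Take $v_k=0$ and $u_k=K^{-3/4}\delta_k$. Since $\delta_k^2$ has tail index $3/4$, the sum $K^{-4/3}\sum_k\delta_k^2$ converges in distribution to a positive stable law. Hence $\sum_ku_k^2=O_p(K^{-1/6})$, which meets the rate conditions of Fu's Proposition 2 with $n_k=\lceil K^{7/6}\rceil$. The denominator of (4) still tends to $Q$. However, $\sqrt K$ times the numerator equals $K^{-5/4}\sum_k\delta_k^2+O_p(1)$, which diverges in probability.
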